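\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proofsketch}{\par\noindent{\bf Sketch of Proof.\ }}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\title{What the Kernel Stein Loss of Semi-implicit Variational Inference Certifies in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel semi-implicit variational inference (KSIVI) minimizes a squared kernel Stein discrepancy, and its guarantees are stated in that loss. We study what a small loss implies about the posterior when the dimension $d$ is large. Suppose that the target is strongly log-concave with a Lipschitz score, that the conditional layer is an isotropic Gaussian, and that the mixing law has bounded covariance under Gaussian tilts, all with constants independent of $d$. Then, for the Gaussian kernel with bandwidth of order $\sqrt d$, a loss below $d^{-O(1/\sqrt\varepsilon)}$ forces a Kullback--Leibler (KL) error of at most $\varepsilon d$, for $1/d\le\varepsilon\le\varepsilon_0$. No normalized kernel chosen independently of the target improves the order of this exponent. If the generator is only required to be Lipschitz, certification fails. We construct a random shallow network and a target with condition number near one whose means differ by $\Omega(\sqrt d)$. For any given normalized kernel, even one that reads the target score at its two arguments, the loss is $e^{-\Omega(d)}$ with high probability. The Gaussian-kernel loss ranks this network above another whose KL error is exponentially small. With a larger generator and polynomially small loss, the failure extends to kernels and critics learned from any class of polynomial description length.
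\end{abstract}

\section{Introduction}

Variational inference (VI) approximates a posterior by minimizing a loss over a family of distributions. Semi-implicit VI \citep{yin2018} uses a rich family, in which Gaussian noise is added to the output of a neural network. Because the resulting density is intractable, one has to find a loss that can be estimated without it.

The score matching method SIVI-SM \citep{yu2023} targets the Fisher divergence and trains a critic to estimate it. \citet{cheng2024} and \citet{yu2026} restrict the critic to a reproducing kernel Hilbert space (RKHS). The critic then has a closed form, and the loss becomes a squared kernel Stein discrepancy (KSD). For the resulting method, KSIVI, \citet{yu2026} prove convergence to stationary points and an excess risk bound of order $N^{-1/2}$ from $N$ samples, up to logarithms.

Both guarantees concern the kernel loss, whereas a user needs an accurate posterior. \citet{yu2026} note that the Gaussian kernel may lose power in high dimensions, and they propose other kernels, or learned ones, as a remedy. This leaves two questions. How small must the loss be before it says something about the posterior? Can a better kernel lower that requirement?

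We answer both questions for well-conditioned log-concave targets. Isolated modes and heavy tails are absent in this class, so the difficulty comes from the dimension. Kernels are normalized as in Section~\ref{sec:kernels}.

\begin{itemize}
\item \emph{A certificate} (Theorem~\ref{thm:cert}). Suppose that the Bayes denoisers of the mixing law are Lipschitz, in the sense of Assumption~\ref{asp:mix}. For $1\le n\le d$, a Gaussian-kernel loss below $d^{-An}$, with $A$ a constant, implies Fisher divergence $O(d/n)$ and KL divergence $O(d/n^2)$. Any fixed accuracy per coordinate is therefore certified by an inverse polynomial loss.
\item \emph{Optimality} (Theorem~\ref{thm:sharp}). No kernel that is independent of the target improves either order, even if the variational distribution is Gaussian.
\item \emph{Failure for Lipschitz generators} (Theorem~\ref{thm:fail}). A shallow network with Lipschitz constant $O(1)$ and unit conditional variance can have exponentially small loss and mean error $\Omega(\sqrt d)$. This is the order of error already guaranteed by reporting the posterior mode. One random construction defeats any given kernel with high probability.
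\item \emph{Learned kernels} (Theorem~\ref{thm:learn}). Against any class of kernels or critics described by polynomially many bits, a Lipschitz generator of larger polynomial size has the same mean error and polynomially small loss.
\end{itemize}

In short, regularity of the denoiser makes the kernel loss informative, and regularity of the generator does not. The positive result comes from viewing the Fisher divergence and the Gaussian KSD as the two ends of one denoising curve. The main negative result combines a sparse pseudorandom generator with a target whose score is misleading near the range of that generator.

\section{Background}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean, operator or Hilbert space norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the norm of $L^2(q)$. The score of $q$ is $s_q=\nabla\log q$, and the Fisher divergence is $I(q\|p)=\E_q\|s_p-s_q\|^2$. The standard Gaussian measure on $\R^d$ is $\gamma$, the Gaussian distribution function is $\Phi$, and $\one$ is the all-ones vector. Positive constants $c,C$ may change between lines and never depend on $d$. In all proofs, $d$ is sufficiently large.

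\subsection{Semi-Implicit Families and the Kernel Loss}\label{sec:kernels}

The target is $p\propto e^{-V}$. The variational distribution $q$ is the law of
\begin{equation}\label{eq:family}
x=\mu(z)+\sigma\xi,\qquad \xi\sim\gamma,
\end{equation}
where $z$ is independent of $\xi$ and $\sigma>0$ is a scalar. We call $\mu$ the \emph{generator} and the law of $\mu(z)$ the \emph{mixing law}.

We allow matrix-valued kernels that depend on the target score. A measurable positive semidefinite $\R^{d\times d}$-valued kernel $K$, defined on pairs $u=(x,s)\in\R^{2d}$ and having a separable RKHS, is \emph{admissible} if
\[
K(u,u)\preceq(1+\|x\|^2)I.
\]
It is \emph{target-free} if it ignores $s$. Some normalization is necessary, since the loss scales with the kernel. This one covers all kernels bounded by one, the linear kernel, and the Riesz kernel $\|x\|+\|x'\|-\|x-x'\|$.

Put $u_p(x)=(x,s_p(x))$. Since $s_q(x)=-\E[\xi\mid x]/\sigma$,
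\begin{equation}\label{eq:ksd}
\KSD_K(q\|p):=\big\|\E_q K(\cdot,u_p(x))(s_p-s_q)(x)\big\|
=\big\|\E\, K(\cdot,u_p(x))(s_p(x)+\xi/\sigma)\big\|.
\end{equation}
The square of the last expression is the KSIVI loss. We write $\KSD_\ell$ when $K=k_\ell I$, where $k_\ell(x,x')=\exp(-\|x-x'\|^2/2\ell^2)$.

\subsection{Strongly Log-Concave Targets}

If $\nabla^2V\succeq\alpha I$ with $\alpha>0$, then $\mathrm{Var}_p f\le\alpha^{-1}\E_p\|\nabla f\|^2$ and
\begin{equation}\label{eq:lsi}
\frac\alpha2\|\E_qx-\E_px\|^2\le\KL(q\|p)\le\frac1{2\alpha}I(q\|p).
\end{equation}
These follow from the Poincar\'e, Talagrand and log-Sobolev inequalities \citep{bgl}. We also use the contraction theorem of \citet{caffarelli}, in the form given by \citet{kolesnikov}. If in addition $-\nabla^2\log q\preceq\sigma^{-2}I$, then the Brenier map from $q$ to $p$ is $(\alpha\sigma^2)^{-1/2}$-Lipschitz. This does not require $q$ to be log-concave.

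\section{From the Fisher Divergence to the Kernel Loss}

\subsection{A Denoising Curve}

Let $x\sim q$, let $(B_s)$ be an independent standard Brownian motion, and let $q_s$ be the density of $Y_s=x+B_s$. For a scalar or vector function $h\in L^2(q)$, define
\[
N_h(s)=\E\big\|\E[h(x)\mid Y_s]\big\|^2 .
\]
For $h=s_p-s_q$, the curve starts at the Fisher divergence. Up to a weight, the Gaussian KSD bounds its value at time $\ell^2$.

\begin{proposition}\label{prop:end}
Let $\bar x=\E_qx$ and $w(x)=\exp(-\|x-\bar x\|^2/2\ell^2)$. If $g=w\,(s_p-s_q)\in L^2(q)$, then
\[
N_g(\ell^2)\le\exp\!\big(\E_q\|x-\bar x\|^2/2\ell^2\big)\,\KSD_\ell(q\|p)^2 .
\]
\end{proposition}

\begin{proof}
Translate so that $\bar x=0$. Let $\Lambda_x(y)=\exp(\langle x,y\rangle/\ell^2-\|x\|^2/2\ell^2)$ and $y\sim\mathcal N(0,\ell^2I)$. Bayes' formula gives
\[
N_g(\ell^2)=\E_y\frac{\|\E_q[g(x)\Lambda_x(y)]\|^2}{\E_q\Lambda_x(y)}.
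\]
By Jensen's inequality, the denominator is at least $\exp(-\E_q\|x\|^2/2\ell^2)$. Expand the numerator, and use $\E_y\Lambda_x\Lambda_{x'}=e^{\langle x,x'\rangle/\ell^2}$ and $w(x)w(x')e^{\langle x,x'\rangle/\ell^2}=k_\ell(x,x')$.
\end{proof}

\subsection{An Interpolation Inequality}

To use this bound, we must exclude a sudden drop of the curve at an intermediate noise level.

\begin{assumption}\label{asp:mix}
There is $\rho>0$ with the following property. For every $\theta\in\R^d$ and $t\in[0,\sigma^{-2}]$, the mixing law reweighted by $\exp(\langle\theta,m\rangle-t\|m\|^2/2)$ is normalizable and has covariance at most $\rho I$.
\end{assumption}

Under this assumption, the Bayes denoiser of $\mu(z)$ at noise variance $\tau\ge\sigma^2$ is $(\rho/\tau)$-Lipschitz. The assumption holds for $\rho^{-1}$-strongly log-concave mixing laws, and for every generator with range in a ball of radius $\sqrt\rho$. It passes to products with the same $\rho$, so $q$ may have exponentially many modes.

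We use two consequences. First, with $\tau=\sigma^2+s$, the identity $\nabla^2\log q_s=-I/\tau+\mathrm{Cov}(\mu(z)\mid Y_s)/\tau^2$ gives
\begin{equation}\label{eq:hess}
\Big(\frac1\tau-\frac\rho{\tau^2}\Big)I\preceq-\nabla^2\log q_s\preceq\frac1\tau I .
\end{equation}
Second, the case $t=0$ gives $\E_qe^{\langle\theta,x-\bar x\rangle}\le e^{(\rho+\sigma^2)\|\theta\|^2/2}$. Averaging over a Gaussian $\theta$ yields
\begin{equation}\label{eq:subg}
\E_q\exp\Big(\frac{\|x-\bar x\|^2}{4(\rho+\sigma^2)}\Big)\le2^{d/2}.
\end{equation}

\begin{proposition}\label{prop:interp}
Under Assumption~\ref{asp:mix}, for all $h\in L^2(q)$ and $0<s<t$,
\[
N_h(s)\le N_h(0)^{1-\vartheta}N_h(t)^{\vartheta},
\qquad
\vartheta=e^{-\rho/\sigma^2}\,\frac{\log(1+s/\sigma^2)}{\log(1+t/\sigma^2)} .
\]
\end{proposition}

The proof, in Appendix~\ref{app:interp}, adapts a monotonicity argument of \citet{kp} for log-concave measures. When $t=\ell^2$ is polynomial in $d$, the dimension enters $\vartheta$ only through $\log d$.

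\section{Theoretical Results}

\subsection{Certification Guarantees}

\begin{assumption}\label{asp:target}
The potential $V$ is twice continuously differentiable and $\|\nabla^2V\|\le L$. The bandwidth satisfies $d/B\le\ell^2\le d^B$ for some $B\ge1$.
\end{assumption}

Under Assumption~\ref{asp:mix}, the median distance between two draws from $q$ is of order $\sqrt d$. The permitted bandwidths therefore include the scale selected by the median heuristic.

\begin{theorem}\label{thm:cert}
Under Assumptions~\ref{asp:mix} and~\ref{asp:target}, there are $A,C,d_0$, depending only on $\sigma,\rho,L,B$, such that for $d\ge d_0$ and every integer $1\le n\le d$,
\[
\KSD_\ell(q\|p)^2\le d^{-An}\quad\Longrightarrow\quad I(q\|p)\le\frac{Cd}{n}.
\]
If also $\nabla^2V\succeq\alpha I$ with $\alpha>0$, the same hypothesis implies
\[
\KL(q\|p)\le\frac{C'd}{n^2},
\]
where $C'$ depends in addition on $\alpha$.
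\end{theorem}

\begin{proofsketch}
Propositions~\ref{prop:end} and~\ref{prop:interp} show that noise of variance of order $1/n$ erases most of the weighted score error. That error has Dirichlet energy $O(d)$, so this much noise can erase only $O(d/n)$ of its squared norm. This proves the Fisher bound.

The log-Sobolev inequality would now give a KL bound of order $d/n$ only. Instead, we sum over dyadic noise levels to bound the score error by $O(\sqrt d/n)$ in the dual of $H^1(q)$. We then test it against the Brenier displacement from $q$ to $p$.
\end{proofsketch}

The full proof is in Appendix~\ref{app:cert}. Taking the largest permitted $n$ gives a modulus of continuity.

\begin{corollary}
In the strongly log-concave case of Theorem~\ref{thm:cert}, if $\KSD_\ell(q\|p)^2\le\delta\le d^{-A}$, then
\[
\KL(q\|p)\le Cd\Big(\frac{\log d}{\log(1/\delta)}\Big)^2+\frac Cd .
\]
\end{corollary}

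This converts a statistical guarantee for the loss into one for the posterior. Suppose that an estimator in a family satisfying Assumption~\ref{asp:mix} has loss at most $N^{-1/3}$, with $d^{3A}\le N\le d^d$. Its KL error per coordinate is then $O((\log d/\log N)^2)$.

The theorem also holds for the inverse multiquadric kernel $(1+\|x-x'\|^2)^{-1/2}$, with $A+1$ in place of $A$. That kernel is a mixture of Gaussian kernels which puts weight at least $c/\sqrt d$ on $\ell^2\in[d,2d]$, and the loss is linear in the kernel.

\subsection{Optimality of the Gaussian Kernel}

\begin{theorem}\label{thm:sharp}
There are absolute constants $c,n_0,d_0$ with the following property. Let $d\ge d_0$, let $n_0\le n\le d^{3/4}$ be an integer, and let $K$ be an admissible target-free kernel. Then some smooth target with $\frac12I\preceq\nabla^2V\preceq\frac32I$ satisfies
\[
\KSD_K(\gamma\|p)^2\le d^{-cn},\qquad I(\gamma\|p)\ge\frac{cd}n,\qquad\KL(\gamma\|p)\ge\frac{cd}{n^2}.
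\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The distribution $\gamma$ satisfies Assumption~\ref{asp:mix} with $\sigma^2=\rho=1/2$. Fix these constants, together with $\alpha=1/2$ and $L=3/2$. For $1/d\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ a small constant, the two theorems identify the loss threshold that certifies $\KL(q\|p)\le\varepsilon d$ under the Gaussian kernel:
\[
d^{-\Theta(1/\sqrt\varepsilon)}.
\]
Another admissible target-free kernel can improve at most the constant in the exponent. In particular, certifying a KL error of order one takes a loss of $d^{-\Theta(\sqrt d)}$.

\subsection{Failure for Lipschitz Generators}

In practice one controls the weights of the generator and imposes a variance floor. These controls cannot replace Assumption~\ref{asp:mix}. Consider the networks
\begin{equation}\label{eq:net}
\mu(z)=a\cos\big(2\pi W\Phi(z)+b\big)+b',\qquad z\sim\gamma,\qquad\sigma=1,
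\end{equation}
where $\cos$ and $\Phi$ act on each coordinate.

\begin{theorem}\label{thm:fail}
For each $\epsilon\in(0,1/2]$ there are $c,C,d_0$ such that, for every $d\ge d_0$, there is a random pair $(q,p)$ with the following properties. The first two hold for every realization.
\begin{enumerate}
\item[(i)] The potential is smooth, $(1-\epsilon)I\preceq\nabla^2V\preceq(1+\epsilon)I$, and $\|\nabla^3V\|\le C$.
\item[(ii)] The distribution $q$ has a $C$-Lipschitz generator of the form \eqref{eq:net}, and
\begin{equation}\label{eq:bad}
\|\E_qx-\E_px\|\ge c\sqrt d,\qquad\KL(q\|p)\ge cd .
\end{equation}
\item[(iii)] For each admissible kernel $K$, with probability at least $1-e^{-cd}$,
\[
\KSD_K(q\|p)^2\le e^{-cd}.
\]
\item[(iv)] With probability at least $1-e^{-cd}$, we have $\sup_{\ell>0}\KSD_\ell(q\|p)^2\le e^{-cd}$. On the same event, another $C$-Lipschitz network of the form \eqref{eq:net} gives a distribution $q'$ with
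\[
\KL(q'\|p)\le e^{-cd},\qquad\KSD_\ell(q\|p)<\KSD_\ell(q'\|p)\quad\text{for all }\ell^2\ge\sqrt d .
\]
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Let $\pi$ be the product measure obtained when the $d$ angles in \eqref{eq:net} are independent and uniform. We choose a sparse integer matrix $W$ whose rank is a small multiple of $d$, and in which any $cd$ rows are linearly independent. With random row signs and phases, Parseval's identity shows that every fixed kernel sees $q$ as exponentially close to $\pi$.

Because the rank is low, $q$ lives in a tube that is far from typical points of $\pi$. We give $p$ the score of $\pi$ inside the tube and the score of a translate of $\pi$ outside it. The gap has width of order $\sqrt d$, which leaves room to interpolate with a small Hessian. The target is then close to the translate, and samples from $q$ almost never reach the region that reveals this.
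\end{proofsketch}

The full proof is in Appendix~\ref{app:fail}. The uniform bound in (iv) covers every rule for choosing the bandwidth. By linearity it also covers every probability mixture of Gaussian kernels, including the inverse multiquadric and Mat\'ern kernels.

\section{Related Works}

\citet{gorham} show that suitable KSDs control weak convergence, and \citet{kanagawa} extend this to moments. Those results concern sequences in a fixed dimension. Standard failures of the KSD involve mass escaping to infinity \citep{gorham} or isolated mixture components \citep{wenliang}. In Theorem~\ref{thm:fail}, both distributions are Lipschitz images of Gaussians and the target is well conditioned.

A linear bound of KL divergence by squared KSD is called a Stein log-Sobolev inequality. \citet{duncan} give obstructions for regular kernels, and \citet{carrillo} prove such inequalities for specially weighted kernels. Theorem~\ref{thm:cert} gives the optimal nonlinear substitute for the Gaussian kernel, in the class and range considered here.

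The closest analytic work concerns polynomial approximation. \citet{bk} relate it to learning under log-concave measures, and the Gaussian rate for strongly log-concave measures has recently been established \citep{jackson,scorepaper}. The proof in the latter reference also compares conditional expectations at small and large noise. We use that idea, together with the Rayleigh quotient calculation of \citet{kp}. The additional steps here are the link to the Gaussian KSD, the treatment of mixtures that are not log-concave, and the dual Sobolev estimate that gives the sharp KL order. The transport inequality in the last step is of the type developed by \citet{cordero}.

The loss of power of kernel methods in high dimensions is studied by \citet{ramdas} and \citet{domingo}, and on the Boolean cube by \citet{leyton}. \citet{arora} show that generators of limited diversity can fool a class of critics, and \citet{chen} obtain related conclusions from cryptographic generators. Our sparse matrix follows the ideas of expander codes \citep{sipser} and small-bias generators \citep{mossel}. Pseudorandomness alone does not give Theorem~\ref{thm:fail}, because a distribution that passes the linear tests of the target has the correct mean. The extra ingredient is that a Stein loss evaluates the target only where $q$ places samples. \citet{cao} use a related modification of the score on a rare set to show that Langevin dynamics is sensitive to score error.

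\section{Extension to Learned Kernels}

By a union bound, Theorem~\ref{thm:fail} survives selection among $e^{cd/2}$ kernels. A deep kernel may have many more than $d$ parameters. A larger generator handles this case.

\begin{theorem}\label{thm:learn}
For each $\epsilon\in(0,1/2]$ and integer $P\ge1$ there are $c,C,d_0$ with the following property. Let $d\ge d_0$, and let $\mathcal K$ be a set of at most $\exp(d^P)$ admissible kernels. There are a target satisfying Theorem~\ref{thm:fail}(i) and a distribution \eqref{eq:family}, with Gaussian $z$, $\sigma=1$ and a $C$-Lipschitz generator having at most $d^C$ parameters, such that \eqref{eq:bad} holds and
\[
\max_{K\in\mathcal K}\KSD_K(q\|p)^2\le d^{-P}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:learn}. The class $\mathcal K$ is fixed first, but its member may be selected with full knowledge of $q$ and $p$.

The theorem also applies to SIVI-SM. A critic $f$ with $\|f(x,s)\|^2\le1+\|x\|^2$ defines the admissible kernel $K(u,u')=f(u)f(u')^\top$. Its objective satisfies
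\[
2\E_q\langle f,s_p-s_q\rangle-\E_q\|f\|^2\le2\,\KSD_K(q\|p).
\]
Restoring the inner optimization therefore does not restore the certificate when the generator is sufficiently larger than the critic.

\section{Conclusion}

For well-conditioned log-concave targets and mixing laws that satisfy Assumption~\ref{asp:mix}, the Gaussian kernel certifies KL error $\varepsilon d$ at loss $d^{-\Theta(1/\sqrt\varepsilon)}$, for $1/d\le\varepsilon\le\varepsilon_0$. No admissible target-free kernel improves this order. For general Lipschitz generators, an exponentially small loss is compatible with a large error in the mean. Worst-case guarantees for KSIVI in high dimensions thus depend on restricting the variational family.

These are statements about the loss. We do not show that stochastic gradient training reaches the certified level, or that it finds the bad networks. The hard targets are constructed from the generators, and particular statistical models may behave better. Our constant $A$ grows exponentially in $\rho/\sigma^2$. We also do not know whether a generator whose Lipschitz constant is a sufficiently small multiple of $\sigma$ always admits a certificate.

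\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:interp}}\label{app:interp}

By H\"older's inequality over coordinates and density in $L^2(q)$, we may take $h$ scalar, bounded and nonzero. Put $h_s(y)=\E[h(x)\mid Y_s=y]$ and $N=N_h$. Gaussian convolution is injective, so $N(s)>0$.

Locally uniformly in $s>0$,
\[
\E\big[e^{\|x-y\|^2/4s}\mid Y_s=y\big]\le(2\pi s)^{-d/2}/q_s(y)\le e^{O(1+\|y\|^2)}.
\]
Posterior moments therefore grow polynomially in $y$, and so do all derivatives of $h_s$ and $\log q_s$. Together with \eqref{eq:subg}, this justifies the differentiations and integrations by parts below.

Both $q_s$ and $h_sq_s$ solve the heat equation. Hence $\partial_sh_s=\frac12\Delta h_s+\langle\nabla\log q_s,\nabla h_s\rangle$. Define
\[
D=\E_{q_s}\|\nabla h_s\|^2,\qquad
\Gamma=-\E_{q_s}\langle\nabla h_s,\nabla^2\log q_s\,\nabla h_s\rangle,\qquad
\mathcal A=\Delta+\langle\nabla\log q_s,\nabla\rangle .
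\]
Differentiation and the integrated Bochner identity give
\[
N'=-D,\qquad
-D'=\E_{q_s}\|\nabla^2h_s\|_F^2+2\Gamma=\E_{q_s}(\mathcal Ah_s)^2+\Gamma .
\]
Since $D=-\E_{q_s}h_s\mathcal Ah_s$, Cauchy--Schwarz and \eqref{eq:hess} imply
\[
-D'\ge D^2/N+(1/\tau-\rho/\tau^2)D,\qquad\tau=\sigma^2+s.
\]
Thus $\omega=\tau D/N=-\mathrm d\log N/\mathrm d\log\tau$ satisfies $\omega'\le\rho\omega/\tau^2$. It follows that $\omega(s_2)\le e^{\rho/\sigma^2}\omega(s_1)$ whenever $0<s_1\le s_2$.

Let $\omega_*=\inf_{(0,s]}\omega$. Using $N(0+)\le N(0)$, we obtain
\[
\log\frac{N(0)}{N(s)}\ge\omega_*\log\frac{\sigma^2+s}{\sigma^2},\qquad
\log\frac{N(s)}{N(t)}\le e^{\rho/\sigma^2}\omega_*\log\frac{\sigma^2+t}{\sigma^2+s}.
\]
These inequalities give $\vartheta\log(N(0)/N(t))\le\log(N(0)/N(s))$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

Let $f=s_p-s_q$ and $g=wf$, with $w$ as in Proposition~\ref{prop:end}. By \eqref{eq:hess}, $f$ is $C$-Lipschitz.

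\paragraph{Step 1: removing the weight.}
Put $\Omega(x)=w(x)^{-2}(1+\|x-\bar x\|^2/d)$. For every nonnegative $Z\in L^2(q)$,
\begin{equation}\label{eq:weight}
\E_q[\Omega Z]\le C\,\E_qZ+e^{-d}\|Z\|_2 .
\end{equation}
Indeed, $\Omega\le C$ on the ball $\|x-\bar x\|^2\le24(\rho+\sigma^2)d$. Outside this ball, for large $d$,
\[
\Omega^2\le\exp\Big(\frac{\|x-\bar x\|^2}{8(\rho+\sigma^2)}\Big)\le\exp\Big(\frac{\|x-\bar x\|^2}{4(\rho+\sigma^2)}-3d\Big).
\]
Now \eqref{eq:weight} follows from Cauchy--Schwarz and \eqref{eq:subg}.

For any $C$-Lipschitz field $v$, comparison with $v(\bar x)$ and \eqref{eq:subg} give
\begin{equation}\label{eq:four}
(\E_q\|v\|^4)^{1/2}\le C(\|v\|_2^2+d).
\end{equation}
Apply \eqref{eq:weight} to $Z=\|g\|^2\le\|f\|^2$, use \eqref{eq:four}, and absorb the small multiple of $\|f\|_2^2$. Since $w\le1$ and $\|\nabla w\|\le1/\ell$, we get
\begin{equation}\label{eq:fg}
\|f\|_2^2\le C\|g\|_2^2+1,\qquad
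\E_q\|\nabla g\|_F^2\le Cd+C\|g\|_2^2/d .
\end{equation}

\paragraph{Step 2: the Fisher divergence.}
Let $s_*=\min\{\sigma^2,\sigma^4/2\rho\}$. For $0<s\le s_*$, \eqref{eq:hess} shows that the law of $x$ given $Y_s$ is $(2s)^{-1}$-strongly log-concave. Its Poincar\'e inequality gives, for every field $u\in H^1(q)$,
\begin{equation}\label{eq:poinc}
\E\big\|u(x)-\E[u(x)\mid Y_s]\big\|^2\le2s\,\E_q\|\nabla u\|_F^2 .
\end{equation}
Proposition~\ref{prop:end} gives $N_g(\ell^2)\le Cd^{-An}\le d^{-(A-1)n}$. In Proposition~\ref{prop:interp} with $t=\ell^2$ and $s\le s_*$, we have $\vartheta\ge cs/(s_*\log d)$. For a sufficiently large constant $A$, it follows that
\begin{equation}\label{eq:decay}
N_g(s)\le Me^{-2ns/s_*}\quad(0\le s\le s_*),\qquad M:=\max\{1,\|g\|_2^2\}.
\end{equation}
Take $s=s_*/n$ and $u=g$ in \eqref{eq:poinc}. By \eqref{eq:fg} and \eqref{eq:decay},
\[
\|g\|_2^2\le e^{-2}M+Cd/n+CM/d .
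\]
Since $n\le d$, this implies $M\le Cd/n$. The first inequality in \eqref{eq:fg} now proves the Fisher bound.

\paragraph{Step 3: a dual Sobolev bound.}
Let $J=\lfloor\log_2n\rfloor$, $s_{-1}=0$, and $s_j=2^js_*/n$ for $0\le j\le J$. Put $g_j=\E[g(x)\mid Y_{s_j}]$, and define $u_j$ in the same way. By the Markov property, these are reverse martingales. Therefore
\[
\E_q\langle g,u\rangle=\E\langle g_J,u_J\rangle+\sum_{j=0}^J\E\langle g_{j-1}-g_j,\,u_{j-1}-u_j\rangle .
\]
By \eqref{eq:decay} and \eqref{eq:poinc}, the $j$th summand is at most
\[
\sqrt M\,e^{-ns_{j-1}/s_*}\sqrt{2s_j}\,(\E_q\|\nabla u\|_F^2)^{1/2}.
\]
The first term is at most $\sqrt Me^{-n/2}\|u\|_2$, because $s_J>s_*/2$. The series $\sum_{j\ge1}2^{j/2}e^{-2^{j-1}}$ converges, so
\begin{equation}\label{eq:dual}
\E_q\langle g,u\rangle\le\frac{C\sqrt d}{n}\big(\E_q[\|u\|^2+\|\nabla u\|_F^2]\big)^{1/2}.
\end{equation}

\paragraph{Step 4: the KL divergence.}
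Let $T$ be the Brenier map from $q$ to $p$. Put $v(x)=T(x)-x$ and $Z=\|v\|^2+\|\nabla v\|_F^2$. By the contraction theorem, $0\preceq\nabla T\preceq CI$ almost everywhere. The change of variables formula gives
\[
\KL(q\|p)=\E_q\big[V(x)-V(T(x))+\log\det\nabla T(x)\big].
\]
We have $V(x)-V(T(x))\le\langle s_p,v\rangle-\frac\alpha2\|v\|^2$. Also $\log\lambda\le\lambda-1-c(\lambda-1)^2$ for $0<\lambda\le C$, and $\E_q\,\mathrm{div}\,v=-\E_q\langle s_q,v\rangle$. Hence
\[
\KL(q\|p)\le\E_q\langle f,v\rangle-c\,\E_qZ .
\]
Take $u=v/w$, so that $\langle g,u\rangle=\langle f,v\rangle$ and $\|u\|^2+\|\nabla u\|_F^2\le C\Omega Z$. By \eqref{eq:weight} and \eqref{eq:four}, $\E_q[\Omega Z]\le C\E_qZ+Cde^{-d}$. Then \eqref{eq:dual} gives
\[
\KL(q\|p)\le\frac{C\sqrt d}n\big(\E_qZ+de^{-d}\big)^{1/2}-c\,\E_qZ\le\frac{Cd}{n^2}+Cde^{-d}.
\]
The last term is absorbed because $n\le d$. \qed

\subsection{An Extension Lemma}

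The lower bounds use a form of the dimension-free $C^{1,1}$ extension theorem of \citet{wells}. We include the convex envelope proof, following \citet{azagra}.

\begin{lemma}\label{lem:ext}
Let $H$ be defined on a dense set $\mathcal D\subset\R^d$, and let $S\subset\mathcal D$ be nonempty. Suppose that there are vectors $g_x$ with
\[
|H(x')-H(x)-\langle g_x,x'-x\rangle|\le\Lambda\|x'-x\|^2\qquad(x\in S,\ x'\in\mathcal D).
\]
Then some function $U$ with $2\Lambda$-Lipschitz gradient satisfies $U(x)=H(x)$ and $\nabla U(x)=g_x$ for all $x\in S$.
\end{lemma}

\begin{proof}
Put $P_x^\pm(y)=H(x)+\langle g_x,y-x\rangle\pm\Lambda\|y-x\|^2$. By density, $P_x^-\le P_{x'}^+$ everywhere for all $x,x'\in S$. Let $F=\inf_{x\in S}P_x^++\Lambda\|\cdot\|^2$, let $\check F$ be its convex envelope, and set $U=\check F-\Lambda\|\cdot\|^2$. Each $P_x^-+\Lambda\|\cdot\|^2$ is an affine minorant of $F$. Thus $P_x^-\le U\le P_x^+$, which gives the values and gradients on $S$.

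The function $F-2\Lambda\|\cdot\|^2$ is concave. Consequently, for every $h$, the convex function
\[
\tfrac12[\check F(\cdot+h)+\check F(\cdot-h)]-2\Lambda\|h\|^2
\]
lies below $F$, and hence below $\check F$. It follows that $|U(y+h)+U(y-h)-2U(y)|\le2\Lambda\|h\|^2$. This proves the gradient bound.
\end{proof}

We also use the following fact. For independent uniform points $y,y'$ on the unit sphere of $\R^r$,
\begin{equation}\label{eq:sphere}
\E\langle y,y'\rangle^{2j}=\frac{(2j-1)!!}{r(r+2)\cdots(r+2j-2)}\le(2j/r)^j .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $G\in(\R^d)^{\otimes n}$ have independent standard Gaussian entries, with $n\ge16$. For $x\ne0$, put $y(x)=x/\|x\|$ and $H(x)=\langle G,y(x)^{\otimes n}\rangle$. Let $\mathcal R=\{x:\sqrt d/2\le\|x\|\le2\sqrt d\}$.

\paragraph{Step 1: a quadratic bound at a fixed point.}
Fix $x\in\mathcal R$. We claim that, with probability at least $1-e^{-d}$,
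\begin{equation}\label{eq:whitney}
|H(x')-H(x)-\langle\nabla H(x),x'-x\rangle|\le\frac{C_0n}{\sqrt d}\|x'-x\|^2\qquad\text{for all }x'\neq0.
\end{equation}
Set $\Psi(h)=y(x+\sqrt{d/n}\,h)^{\otimes n}$ and $Z(h)=\langle G,\Psi(h)\rangle$. We must bound the Gaussian process
\[
Q(h)=\big(Z(h)-Z(0)-\langle\nabla Z(0),h\rangle\big)/\|h\|^2
\]
uniformly in absolute value by $C_0\sqrt d$.

First let $\|h\|\le1$. Along a unit-speed line in this ball, the corresponding curve $y(t)$ satisfies $\|y^{(j)}\|\le Cn^{-j/2}$ for $j\le3$. The squared norm of the $j$th derivative of $y(t)^{\otimes n}$ is
\[
\partial_s^j\partial_t^j\exp\big(n\log\langle y(s),y(t)\rangle\big)\big|_{s=t}.
\]
The exponent and its first derivatives vanish at $s=t$. Its derivatives of total order $i\ge2$ that occur here are $O(n^{1-i/2})=O(1)$. By polarization, all derivatives of $\Psi$ of order at most three, in unit directions, are bounded by $C$.

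The map $(h,v)\mapsto\partial_v^2\Psi(h)$ is therefore $C$-Lipschitz on the product of two unit balls. The Sudakov--Fernique inequality gives $\E\sup_{h,v}|\partial_v^2Z(h)|\le C\sqrt d$. By Taylor's theorem, $\E\sup_{0<\|h\|\le1}|Q(h)|\le C\sqrt d$.

Next, $y\mapsto y^{\otimes n}$ is $\sqrt n$-Lipschitz on the sphere, and $\|y(x+\sqrt{d/n}\,h)-y(x)\|\le4\|h\|/\sqrt n$. Sudakov--Fernique on a spherical cap gives
\[
\E\sup_{\|h\|\le2^j}|Z(h)-Z(0)|\le C2^j\sqrt d.
\]
Multiply by $4^{1-j}$, sum over $j\ge1$, and use $\E\|\nabla Z(0)\|\le C\sqrt d$. This yields $\E\sup_{\|h\|\ge1}|Q(h)|\le C\sqrt d$. The variance of $Q(h)$ is bounded by $C$ in both ranges, so Gaussian concentration for the supremum proves \eqref{eq:whitney}.

\paragraph{Step 2: the covariance of the gradient.}
Write $y=y(x)$, $y'=y(x')$, $t=\langle y,y'\rangle$, $\Pi=I-yy^\top$ and $\Pi'=I-y'y'^\top$. Differentiating $\E H(x)H(x')=t^n$ gives
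\[
\E\nabla H(x)\nabla H(x')^\top=\frac{nt^{n-1}\Pi\Pi'+n(n-1)t^{n-2}(\Pi y')(\Pi'y)^\top}{\|x\|\|x'\|}.
\]
For $x,x'\in\mathcal R$, this matrix has nuclear norm at most $8n|t|^{n-2}$, while $\|K(x,x')\|\le5d$. By \eqref{eq:sphere},
\begin{equation}\label{eq:smallcov}
\E_G\big\|\E_\gamma[1_{\mathcal R}K(\cdot,x)\nabla H(x)]\big\|^2\le40dn\,(2n/d)^{(n-2)/2}.
\end{equation}
Taking $x'=x$ shows that $\|\nabla H(x)\|^2$ is distributed as $n\chi^2_{d-1}/\|x\|^2$.

\paragraph{Step 3: the target.}
Let $S$ be the set of $x\in\mathcal R$ at which \eqref{eq:whitney} holds and $n/8\le\|\nabla H(x)\|^2\le8n$. Then $\E_G\gamma(S^c)\le e^{-cd}$. By Markov's inequality, we can fix $G$ so that $\gamma(S^c)\le4e^{-cd}$, $\E_\gamma[1_{\mathcal R}\|\nabla H\|^2]\le16n$, and the squared norm in \eqref{eq:smallcov} is at most four times the stated bound.

Let $\beta=\sqrt d/(4C_0n)$. Lemma~\ref{lem:ext}, applied to $\beta H$, gives $U$ with $\frac12$-Lipschitz gradient and $\nabla U=\beta\nabla H$ on $S$. In particular, $\|\nabla U(x)\|\le C(\sqrt d+\|x\|)$ everywhere. Put $V=\|x\|^2/2+U$. Then
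\[
I(\gamma\|p)=\E_\gamma\|\nabla U\|^2\ge\gamma(S)\beta^2n/8\ge cd/n.
\]
The fields $\nabla U$ and $\beta1_{\mathcal R}\nabla H$ differ only on $S^c$. By Cauchy--Schwarz,
\[
\KSD_K(\gamma\|p)\le Cd\,(2n/d)^{(n-2)/4}+Cd\,\gamma(S^c)^{1/2}\le d^{-cn},
\]
provided that $n_0\le n\le d^{3/4}$ and $n_0$ is large. Convolving $U$ with a sufficiently narrow smooth density preserves the Hessian bound and changes $\nabla U$ by an arbitrarily small uniform amount. We may thus take $U$ smooth.

\paragraph{Step 4: the KL divergence.}
Write $F=\E_\gamma\|\nabla U\|^2$. For $t\in[0,1]$, let $\nu$ be the image of $\gamma$ under the diffeomorphism $x\mapsto x-t\nabla U(x)$. Taylor's theorem gives $\E_\nu U\le\E_\gamma U-tF+t^2F/4$. Change of variables and Gaussian integration by parts give
\[
\KL(\nu\|\gamma)=\tfrac12t^2F+\E_\gamma\big[-t\Delta U-\log\det(I-t\nabla^2U)\big]\le\tfrac12t^2F+\tfrac14t^2d .
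\]
Here we used $-u-\log(1-u)\le u^2$ for $|u|\le1/2$. By the Gibbs variational principle,
\[
\KL(\gamma\|p)=\E_\gamma U+\log\E_\gamma e^{-U}\ge\E_\gamma U-\E_\nu U-\KL(\nu\|\gamma)\ge\tfrac14(tF-t^2d).
\]
Since $F\ge cd/n$ with $c\le1$, the choice $t=c/2n$ gives $\KL(\gamma\|p)\ge c^2d/(16n^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Put $a^2=\epsilon/2$. Let $m_1$ be either $a\cos\Theta$, with $\Theta$ a uniform angle, or an $\mathcal N(0,a^2)$ variable. The second choice is for Appendix~\ref{app:learn}. Let $m\in\R^d$ consist of independent copies of $m_1$. Let $\pi$ be the law of $m+\xi$, and let $\pi_t$ be its translate by $t\one$. For an admissible kernel $K$ and $v\in\R^d$, define
\[
F_K(v)=\E_\xi\big[K(\cdot,u_\pi(v+\xi))\,(s_\pi(v+\xi)+\xi)\big].
\]
By \eqref{eq:ksd}, $\E F_K(m)=0$. Moreover, $\|F_K(v)\|\le C(d+\|v\|^2)$.

The first lemma turns a generator that imitates $\pi$ into one that has the wrong mean for a suitable target.

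\begin{lemma}\label{lem:target}
There are $\eta,c_1>0$, depending only on $\epsilon$, with the following property. Suppose that the range $\mathcal M$ of a generator lies in the centered ball of radius $R\sqrt d$ and can be covered by $e^{c_1d}$ balls of radius $\eta\sqrt d$. Let $q$ be given by \eqref{eq:family} with $\sigma=1$. Then there are constants $\lambda,c,C>0$, depending only on $\epsilon$ and $R$, and a target satisfying Theorem~\ref{thm:fail}(i), such that:
\begin{enumerate}
\item[(a)] $\KSD_K(q\|p)\le\|\E_zF_K(\mu(z))\|+e^{-cd}$ for every admissible $K$;
\item[(b)] $\|s_p-s_{\pi_\lambda}\|\le C\sqrt d$ everywhere, and $\pi_t(s_p\ne s_{\pi_\lambda})\le e^{-c_1d}$ for $\lambda\le t\le2\lambda$;
\item[(c)] $\|\E_px\|\ge\lambda\sqrt d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\eta$ by $1+8\eta=\sqrt{1+a^2/2}$. The measure $\pi$ is a $C$-Lipschitz image of a standard Gaussian. For any fixed $v$, the variable $\|x-v\|$ under $\pi$ thus has variance at most $C$, and its second moment is at least $(1+8\eta)^2d$. Its mean is therefore at least $(1+7\eta)\sqrt d$. Gaussian concentration gives $c_1>0$ with
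\begin{equation}\label{eq:ball}
\pi\big(\|x-v\|\le(1+6\eta)\sqrt d\big)\le e^{-2c_1d}\qquad\text{for all }v.
\end{equation}

Write $\varrho(x)=\dist(x,\mathcal M)/\sqrt d$. Apply Lemma~\ref{lem:ext} to the indicator of $\{\varrho>1+5\eta/2\}$, with
\[
S=\{\varrho\le1+2\eta\}\cup\{\varrho\ge1+3\eta\},\qquad g_x=0,\qquad\Lambda=4/(\eta^2d).
\]
Convolve the result with the uniform density on a ball of radius $\eta\sqrt d/2$, and then with a smooth density supported in a ball of radius $\eta\sqrt d/4$. We obtain a smooth function $\chi$ that vanishes near $\{\varrho\le1+\eta\}$, equals one near $\{\varrho\ge1+4\eta\}$, and satisfies
\[
|\chi|\le C,\qquad\|\nabla\chi\|\le C/\sqrt d,\qquad\|\nabla^2\chi\|+\|\nabla^3\chi\|\le C/d .
\]
The first two bounds follow by integrating the Hessian bound across the transition layer. For the third derivative, we used that a unit directional derivative of the uniform density on a ball of radius $r$ has total variation at most $C\sqrt d/r$.

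The potential of $\pi$ has the form $V_0(x)=\sum_iv_0(x_i)$. Here $v_0$ is even, and $v_0''=1-\mathrm{Var}(m_1\mid x_1)\in[1-a^2,1]$. The third and fourth derivatives of $v_0$ are conditional cumulants up to sign, so they are bounded. Consequently, $D(x)=V_0(x-\lambda\one)-V_0(x)$ satisfies
\[
|D(x)|\le\lambda^2d+\lambda\sqrt d\,\|x\|,\qquad\|\nabla D\|\le\lambda\sqrt d,\qquad\|\nabla^2D\|+\|\nabla^3D\|\le C\lambda .
\]
Set $V=V_0+\chi D$. The derivatives of $\chi$ are supported in the ball of radius $(R+2)\sqrt d$. The product rule gives
\[
\|\nabla(\chi D)\|\le C\lambda\sqrt d,\qquad\|\nabla^2(\chi D)\|+\|\nabla^3(\chi D)\|\le C\lambda.
\]
Choose $\lambda\le\eta/2$ so that $C\lambda\le\epsilon/2$. This proves Theorem~\ref{thm:fail}(i) and the uniform bound in (b).

If $\|\xi\|\le(1+\eta)\sqrt d$, then $s_p=s_\pi$ at $\mu(z)+\xi$. The complementary event has probability at most $e^{-\eta^2d/2}$. The last integrand in \eqref{eq:ksd} has $L^2$ norm at most $Cd$ for both targets $p$ and $\pi$. Cauchy--Schwarz proves (a).

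The scores $s_p$ and $s_{\pi_\lambda}$ differ only where $\varrho<1+4\eta$. If $x+t\one$ lies in this set and $0\le t\le\eta$, then $x$ is within $(1+6\eta)\sqrt d$ of a center of the cover. A union bound with \eqref{eq:ball} proves (b). Finally, (b) gives $I(\pi_\lambda\|p)\le Cde^{-c_1d}$. Since $\pi_\lambda$ has mean $\lambda\one$, (c) follows from \eqref{eq:lsi}.
\end{proof}

The second lemma is a standard expander construction.

\begin{lemma}\label{lem:matrix}
For each $\delta\in(0,1)$ there is $\delta'>0$ such that, for large $d$, some integer matrix $W_0$ with $d$ rows and at most $\delta d$ columns has the following properties. Each row has $\ell_1$ norm $6$, any $\lfloor\delta'd\rfloor$ rows are linearly independent, and $\|W_0\|^2\le6\lceil12/\delta\rceil$.
\end{lemma}

\begin{proof}
Let each row make six independent uniform choices among $r_0=\lfloor\delta d/2\rfloor$ columns, and let the entries count these choices. Suppose that a set of $j$ rows chooses no column exactly once. Then at least $3j$ of its $6j$ choices repeat an earlier one. The probability that such a set exists is at most
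\[
\binom dj2^{6j}(6j/r_0)^{3j}\le\big(C\delta^{-3}(j/d)^2\big)^j\le4^{-j}
\]
for $j\le\delta'd$, if $\delta'$ is small. Hence, for some outcome, every nonempty set of at most $\delta'd$ rows chooses some column exactly once. Applied to the support of a linear relation, this property gives linear independence.

Now split each column into as few columns as possible, each receiving at most $\lceil12/\delta\rceil$ choices. This preserves the property and adds at most $\delta d/2$ columns. The squared operator norm is at most the largest row sum times the largest column sum.
\end{proof}

\paragraph{Construction, and proof of (i) and (ii).}
Use $m_1=a\cos\Theta$. Choose $\delta$ so that $(1+12\pi/\eta)^\delta\le e^{c_1}$. Take $W_0$ from Lemma~\ref{lem:matrix} and pad it with zero columns to a $d\times d$ matrix. Let $W$ be obtained by multiplying its rows by independent uniform signs. Let $b$ be independent and uniform on $[0,2\pi]^d$, and let $b'=0$.

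The generator \eqref{eq:net} is $C$-Lipschitz and has range in the ball of radius $\sqrt d$. It depends on at most $\delta d$ of the angles $2\pi\Phi(z_i)$. Changing each of them by at most $\eta/6$ changes each output by at most $\eta$. A grid in these angles therefore gives the cover required by Lemma~\ref{lem:target}. Let $p$ be the target from that lemma.

The angles $2\pi\Phi(z_i)$ are independent and uniform, and each row of $W$ is a nonzero integer vector. Hence $\E_qx=0$. Lemma~\ref{lem:target}(c) and \eqref{eq:lsi} prove \eqref{eq:bad}.

\paragraph{Proof of (iii).}
Let $j_0=\lfloor\delta'd\rfloor$. For every nonzero $\omega\in\mathbb Z^d$,
\[
\mathbb P(W^\top\omega=0)\le2^{-j_0}.
\]
If $\omega$ has at most $j_0$ nonzero entries, the probability is zero. Otherwise, choose $j_0$ indices in its support and condition on all other signs. By linear independence, at most one choice of the remaining signs gives $W^\top\omega=0$.

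Expand $F_K(a\cos\theta)=\sum_\omega\widehat F(\omega)e^{i\langle\omega,\theta\rangle}$ on the torus, with coefficients in the complexified RKHS. Then $\widehat F(0)=0$ and $\sum_\omega\|\widehat F(\omega)\|^2\le Cd^2$. As a function of $b$ in $L^2$,
\[
\E_zF_K(\mu(z))=\sum_{\omega:\,W^\top\omega=0}\widehat F(\omega)e^{i\langle\omega,b\rangle}.
\]
Parseval's identity gives
\[
\E_{W,b}\|\E_zF_K(\mu(z))\|^2=\sum_{\omega\ne0}\mathbb P(W^\top\omega=0)\|\widehat F(\omega)\|^2\le Cd^22^{-j_0}.
\]
By Markov's inequality and Lemma~\ref{lem:target}(a), there is $c_2>0$ such that $\KSD_K(q\|p)^2\le e^{-c_2d}$ with probability at least $1-e^{-c_2d}$.

\paragraph{Proof of (iv).}
Let $f=s_p(x)+\xi$, and let $(x',f')$ be an independent copy of $(x,f)$. The loss for the kernel $e^{-t\|x-x'\|^2}$ is $\E[e^{-t\|x-x'\|^2}\langle f,f'\rangle]$. It is $Cd^2$-Lipschitz in $t\ge0$. Apply (iii) on a grid of $[0,1]$ with spacing $e^{-c_2d/2}$, and take a union bound.

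For $t\ge1$, condition on the two latent variables. The difference $x-x'$ is then Gaussian with covariance $2I$, so $\E e^{-2t\|x-x'\|^2}\le3^{-d}$. By Cauchy--Schwarz, the loss is at most $Cd\,3^{-d/2}$. Thus, for some $c_3>0$, we have $\sup_\ell\KSD_\ell(q\|p)\le e^{-c_3d}$ with probability at least $1-e^{-c_3d}$.

Let $\zeta=\exp(-\min\{c_1,c_3\}d/2)$ and $q'=\pi_{\lambda+\zeta}$. This distribution is generated by \eqref{eq:net} with $W=I$, $b=0$ and $b'=(\lambda+\zeta)\one$. Every coordinate of $s_{q'}-s_{\pi_\lambda}$ lies in $[\zeta/2,\zeta]$. By Lemma~\ref{lem:target}(b) and \eqref{eq:lsi},
\[
\KL(q'\|p)\le Cd(\zeta^2+e^{-c_1d})\le e^{-cd}.
\]
For independent $x,x'\sim q'$ and $\ell^2\ge\sqrt d$, Jensen's inequality gives $\E k_\ell(x,x')\ge e^{-2\sqrt d}$. The kernel is nonnegative, so $\KSD_\ell(q'\|\pi_\lambda)\ge\frac12\zeta e^{-\sqrt d}$. Using Lemma~\ref{lem:target}(b) again,
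\[
\KSD_\ell(q'\|p)\ge\tfrac12\zeta e^{-\sqrt d}-C\sqrt d\,e^{-c_1d}>e^{-c_3d}.
\]
This proves (iv). \qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Use the notation of Appendix~\ref{app:fail}, now with $m_1\sim\mathcal N(0,a^2)$. Let $j=4P+9$ and $r=\lfloor\delta d\rfloor$, where $\delta\in(0,1)$ is chosen below. Let $G$ be a $d\times r^j$ standard Gaussian matrix. For $z\sim\mathcal N(0,I_r)$, define
\[
\mu(z)=aG\,y(z)^{\otimes j},\qquad y(z)=\frac{z}{\max\{\|z\|,\sqrt r/2\}}.
\]

\paragraph{Step 1: the target.}
Take nets of mesh $1/(2j+2)$ in each of the $j+1$ unit spheres and apply a Gaussian union bound. With probability at least $3/4$,
\begin{equation}\label{eq:inj}
\sup_{\|y_1\|,\dots,\|y_j\|\le1}\|G(y_1\otimes\cdots\otimes y_j)\|\le R\sqrt d,
\end{equation}
where $R\ge2$ depends only on $j$. On this event, $y\mapsto aGy^{\otimes j}$ is $jR\sqrt d$-Lipschitz on the unit ball. Its range is therefore covered by $(1+2jR/\eta)^r$ balls of radius $\eta\sqrt d$. Choose $\delta$ so that this number is at most $e^{c_1d}$, and let $p$ be the target from Lemma~\ref{lem:target}.

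The map $y(z)$ is $(2/\sqrt r)$-Lipschitz, so $\mu$ is $C$-Lipschitz. It has $dr^j$ parameters. Since $j$ is odd, $\E_qx=0$, and \eqref{eq:bad} follows as before.

\paragraph{Step 2: one kernel.}
Let $\Pi$ be the projection onto the ball of radius $R\sqrt d$, and put $\widetilde F_K=F_K\circ\Pi$. Write $F_K(v)$ as an integral over $x=v+\xi$ and differentiate in $v$. The derivative falls on the Gaussian density and on the factor $x-v$, and not on the kernel. This shows that $\widetilde F_K$ is $Cd$-Lipschitz. Also $\|\widetilde F_K\|\le Cd$, and $\|\E\widetilde F_K(m)\|\le e^{-cd}$ because $\E F_K(m)=0$.

With $y$ uniform on the unit sphere of $\R^r$, define
\[
T_K(G)=\big\|\E_y\widetilde F_K(aGy^{\otimes j})\big\|,\qquad\kappa=(2j/r)^{j/2}.
\]
For fixed $y,y'$, the vectors $aGy^{\otimes j}$ and $aGy'^{\otimes j}$ are jointly Gaussian copies of $m$ with correlation $\langle y,y'\rangle^j$. By the Hermite expansion, the expected inner product of their centered images under $\widetilde F_K$ is at most $|\langle y,y'\rangle|^j\,\E\|\widetilde F_K(m)\|^2$. By \eqref{eq:sphere},
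\[
\E_GT_K\le e^{-cd}+Cd\sqrt\kappa .
\]
The matrix $\E_y[y^{\otimes j}(y^{\otimes j})^\top]$ has Frobenius norm at most $\kappa$, again by \eqref{eq:sphere}. Hence $T_K$ is $Cd\sqrt\kappa$-Lipschitz in $G$ for the Frobenius norm.

\paragraph{Step 3: all kernels.}
By Gaussian concentration, for each $K$,
\[
T_K(G)\le e^{-cd}+Cd^{1+P/2}\sqrt\kappa
\]
with probability at least $1-\exp(-2d^P)$. We can thus fix $G$ satisfying \eqref{eq:inj} and this bound for all $K\in\mathcal K$.

For this $G$, the projection $\Pi$ is inactive. Moreover, $y(z)=z/\|z\|$ except with probability $e^{-cd}$. Lemma~\ref{lem:target}(a) now gives
\[
\max_{K\in\mathcal K}\KSD_K(q\|p)^2\le Cd^{\,2+P-j/2}+e^{-cd}\le d^{-P}.
\]
This completes the proof. \qed

\end{document}
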